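\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}
\usepackage{mathptmx}
\usepackage{microtype}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\wG}{\widehat{G}}
\newcommand{\GL}{\mathsf{GL}}
\newcommand{\SL}{\mathsf{SL}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\opnorm}[1]{\left\| #1 \right\|_{\rm op}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\size}[1]{\left| #1 \right|_{\cB}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\supp}{supp}
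\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator*{\Exp}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{An Alon--Roichman Theorem in Terms of Representation Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be a finite group and let $\zeta_G(s)=\sum_\rho d_\rho^{-s}$, summed over its irreducible representations. We show that, for any $s \ge 0$,
$O(\log \zeta_G(s)) + (s+1)(\log\log |G|)^{O(1)}$ uniformly random elements make $G$ an expander with high probability. In particular, the $O(\log |G|)$ of the Alon--Roichman theorem drops to $(\log\log |G|)^{O(1)}$ for all groups without abelian composition factors, for the powers of a fixed perfect group, and for the finite quotients of a fixed group of polynomial representation growth. The proof uses the classification of finite simple groups.
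\end{abstract}

\section{Introduction}

Some finite groups, for instance the simple groups of Lie type of bounded rank, become expanders over just two random elements~\cite{BG08,BGGT15}. Others, such as $\Z_2^n$, are not even generated by fewer than $\log_2 |G|$. Elements $g_1,\ldots,g_t \in G$ give a Cayley graph with nontrivial eigenvalues in $[-\eps,\eps]$ as soon as
\begin{equation}
\label{eq:goal}
\lambda_\rho := \opnorm{\frac1t \sum_{i=1}^t \rho(g_i)} \le \eps \qquad \text{for every nontrivial irrep $\rho \in \wG$}\,,
\end{equation}
and one would like to know which features of $G$ control the number of random elements that this requires.

The general bounds can be phrased in terms of the \emph{representation zeta function}
\[
\zeta_G(s) = \sum_{\rho \in \wG} d_\rho^{-s}\,.
\]
For constant $\eps$, Alon and Roichman~\cite{AR94} showed that $O(\log |G|) = O(\log \zeta_G(-2))$ random elements suffice. Landau and Russell~\cite{LR04} and Loh and Schulman~\cite{LoS04} replaced $\log \zeta_G(-2)$ by $\log\zeta_G(-1)$, which is smaller by a factor of at most two. Wigderson conjectured that a constant number of elements is enough for any single $\rho$, and this would have given $O(\log |\wG|) = O(\log \zeta_G(0))$. Moore and Russell~\cite{MR10}, later joined by Lovett~\cite{LMR15}, refuted his conjecture: a single irrep of a power $K^n$ can require $\Omega(\log\log|G|)$ random elements. (Zhao~\cite{Zha17} found irreps with the same lower bound for arbitrary elements.) They left open the gap between $\log\log|G|$ and $\log|G|$. For making their groups $K^n$ into expanders, even the conjectured bound would not have narrowed it, since there $\log|\wG| = \Theta(\log |G|)$.

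We show that one may move to positive $s$, at a price linear in $s$. Theorem~\ref{thm:main} states that for every finite group $G$, every $s \ge 0$ and constant $\eps$,
\begin{equation}
\label{eq:bound}
t = O\bigl(\log \zeta_G(s)\bigr) + (s+1)(\log\log|G|)^{O(1)}
\end{equation}
random elements satisfy~\eqref{eq:goal} with high probability. Thus, up to powers of $\log\log|G|$, a group can resist random generators only by having many irreps of low dimension. If it has at most $(2n)^\alpha$ irreps of dimension at most $n$, for each $n$, then $(\alpha+1)(\log\log|G|)^{O(1)}$ elements are enough. For example, $(\log n)^{O(1)}$ random elements make $K^n$ an expander when $K$ is a fixed perfect group, and $(\log\log|G|)^{O(1)}$ suffice for every group with no abelian composition factor.

This is a spectral counterpart of the upper bound in Lubotzky's theorem~\cite{Lub02}, which ties random generation to the growth of the number of maximal subgroups. Expansion was known to limit the number of small irreps~\cite{HRV93,Jez26}, and Meshulam and Wigderson~\cite{MW04} used a bound on the number of small irreps of $G$ to find expanding orbits in its group algebra. For powers of simple groups, see Lubotzky and Shomroni~\cite{LuS26} for specially constructed generators, and Jezernik~\cite{Jez26} for examples where boundedly many random generators fail.

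The quantity we track is
\begin{equation}
\label{eq:X}
X_\rho(x) = \text{the fraction of the singular values of } A_\rho := \frac1t\sum_{i=1}^t \rho(g_i) \text{ that exceed } x\,.
\end{equation}
A union bound leading to~\eqref{eq:bound} needs each large $\rho$ to fail with probability about $d_\rho^{-s}$. This is too much to ask of $\rho$ in isolation: in an extraspecial $2$-group, $t$ random elements have a common fixed vector in the large irrep with probability $2^{-O(t^2)}$, however large it is. So we let the irreps help one another. In Section~\ref{sec:tails} we show that once $X_\rho(x)$ is polynomially small in $d_\rho$, it is very unlikely that $\lambda_\rho$ is much above $x$. In Section~\ref{sec:characters} we show that, apart from a case that can be treated directly, the character of $\rho$ is bounded pointwise by a combination of characters of simpler irreps. If those irreps have norm at most $x$, this bound makes $X_\rho$ polynomially small just above $x$. Almost nothing is lost in $x$ at either step, so in Section~\ref{sec:main} we can induct.

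Several ingredients have older relatives. Our repeated squaring of a density resembles the layered induction of Azar, Broder, Karlin and Upfal~\cite{ABKU99}. We use quasirandomness in the manner of Gowers~\cite{Gow08}, and comparing an induced representation with the underlying permutation representation is familiar from lifts of graphs~\cite{BL06}. Section~\ref{sec:characters} rests on Clifford theory and on the character bounds of Larsen and Tiep~\cite{LT24} and Roichman~\cite{Roi96}.

\paragraph{Notation; positive definite functions}
Complex representations are unitary, logarithms are natural, and $c, C$ denote positive absolute constants. The $g_i$ are independent and uniform in $G$, where $|G| \ge 16$. Given $0<\eps \le 1/2$, we fix
\[
\ell = \bigl\lceil \max\{\log\log|G|,\, 1/\eps,\, \ell_0\} \bigr\rceil \qquad\text{and}\qquad \eta = \ell^{-6}\,,
\]
where $\ell_0$ is a sufficiently large absolute constant. We freely absorb constants into powers of $\ell$.

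On $d \times d$ matrices we use the normalized trace $\tau = \frac1d \tr$ and the inner product $\langle Y,Y'\rangle = \tau(Y'^*Y)$, with norm $\norm{\cdot}_2$. We write $\phi_\rho(g) = \tau(\rho(g))$ for the normalized character. If all irreducible constituents of a representation $\xi$ have dimension at least $D$, Schur orthogonality gives
\begin{equation}
\label{eq:schur}
\Exp_g |\langle \xi(g)v,v'\rangle|^2 \le \norm{v}^2\norm{v'}^2/D\,.
\end{equation}
A function $F$ on a group is \emph{positive definite of degree at most $y$} if $F(g)=\langle \xi(g)v,v\rangle$, where all irreducible constituents of $\xi$ have dimension at most $y$. Such functions are closed under nonnegative combinations, and under products, with the degree bounds multiplying. Extending $F$ by zero from a subgroup multiplies the degree bound by the index. Averaging $F$ over conjugation gives a function $\sum_\pi a_\pi\phi_\pi$, summed over irreps of dimension at most $y$, where $a_\pi \ge 0$, $\sum_\pi a_\pi = F(1)$, and the trivial irrep has coefficient $a_1 = \Exp F$.

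\section{Two tail bounds for a single representation}
\label{sec:tails}

Throughout this section $\rho$ is an irrep of $G$ on a space $V_\rho$ of dimension $d$, and $t \ge \ell^{400}$. The group acts on $\End(V_\rho)$ by conjugation. Let $\cS_D$ be the sum of the irreducible subspaces of $\End(V_\rho)$ of dimension at most $D$. It is closed under adjoints, and $\cS_D\cS_{D'} \subseteq \cS_{DD'}$.

\begin{proposition}
\label{prop:finish}
If $x \ge 0$ and $\log(1/\delta) \ge \ell^{400}$, then
\[
\Pr\bigl[ X_\rho(x) \le \delta \text{ and } \lambda_\rho > x+3\eta \bigr] \le \delta^{t/\ell^{400}}\,.
\]
\end{proposition}

\begin{proposition}
\label{prop:direct}
If $D \le d$, $\log D \ge \ell^{400}$ and $\dim \cS_D \le D^{1/20}$, then $\Pr[\lambda_\rho > \eta] \le D^{-t/\ell^{400}}$.
\end{proposition}

We prove these together. Put $\cB = \C \cdot 1$ in the first case and $\cB = \cS_D$ in the second, and let $b = \dim \cB$. In both cases $\cB$ is a $G$-invariant unital $*$-subalgebra; in the second, this is because $\cB\cB$ spans an invariant subspace of dimension at most $b^2 \le D$. The orthogonal projection $\cE$ onto $\cB$ is therefore a conditional expectation: it preserves positivity and the trace, and does not increase the operator norm. For $Y \succeq 0$ define
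\[
\size{Y} = \opnorm{\cE Y}\,.
\]
This is monotone and subadditive. If $Y_1,\ldots,Y_b$ is an orthonormal basis of $\cB$, then $\sum_a Y_a^*Y_a$ is independent of the basis, so it commutes with $G$ and equals $b \cdot 1$. Hence
\begin{equation}
\label{eq:compare}
\opnorm{Y}^2 \le b\norm{Y}_2^2 \quad (Y \in \cB)\,, \qquad\qquad \tau(Y) \le \size{Y} \le b\,\tau(Y) \quad (Y \succeq 0)\,,
\end{equation}
where the last inequality is the first one applied to $\sqrt{\cE Y}$.

\paragraph{One random element} A small subspace has a much smaller overlap with a random translate of itself.

\begin{lemma}
\label{lem:overlap}
Let $P$ be an orthogonal projection with $\size{P} \le \delta' \le 1$, where $\delta' \le \delta$ in the setting of Proposition~\ref{prop:finish}. Let $U = \rho(g)$ for uniform $g$. Then
\[
\Pr\bigl[ \size{PUPU^*P} > 2\delta'^{\,3/2} \bigr] \le \beta\,,
\]
where $\beta = \sqrt\delta$ in the setting of Proposition~\ref{prop:finish} and $\beta = D^{-1/20}$ in that of Proposition~\ref{prop:direct}.
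\end{lemma}

\begin{proof}
Schur's lemma gives $\Exp \tau(PUPU^*P) = \tau(P)^2 \le \delta'^{\,2}$. By~\eqref{eq:compare} and Markov's inequality the probability is at most $b\sqrt{\delta'}$. This settles the first case, and also the second when $\delta' \le D^{-1/4}$.

Otherwise write $P = \cE P + Y$, with $Y \perp \cS_D$ and $\norm{Y}_2 \le 1$. Since $PU(\cE P)U^*P \preceq \delta' P$, the term $\cE P$ contributes at most $\delta'^{\,2}$. For the other term, \eqref{eq:compare} and~\eqref{eq:schur} give
\[
\Exp \opnorm{\cE(PUYU^*P)}^2 \le b \sum_{a=1}^b \Exp |\langle UYU^*, PY_aP\rangle|^2 \le \frac{b^2}{D}\,.
\]
So it contributes more than $\delta'^{\,3/2}$ with probability at most $b^2/(D\delta'^{\,3}) \le D^{-1/20}$.
\end{proof}

\paragraph{One block of elements} Set
\[
\theta = \ell^{-28}\,, \qquad \gamma = \theta^{11}\,, \qquad k = \lfloor \eta t/6\ell \rfloor\,, \qquad p_0 = 4^k(2\beta)^{\gamma k/2}\,.
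\]
Note that $k \ge t/\ell^8 \ge 1/\gamma$. Given $\Omega = \Omega^{-1} \subseteq G$ of density at most $2\beta$ and independent uniform $h_1,\ldots,h_k \in G$, call an ordered pair $i \ne j$ \emph{bad} if $h_i^{-1}h_j \in \Omega$. Then
\begin{equation}
\label{eq:pairs}
\Pr[\text{more than $\gamma k^2$ pairs are bad}] \le p_0\,.
\end{equation}
Indeed, the complete graph on $k$ vertices is a union of $k$ matchings, and one of them would have to contain more than $\gamma k/2$ bad edges. The edges of a matching are bad independently, so the probability is at most $k\,2^{k/2}(2\beta)^{\gamma k/2}$.

\begin{lemma}
\label{lem:block}
Let $P$ and $\delta'$ be as in Lemma~\ref{lem:overlap}, with $\delta' \le \theta^9$, and let $B = \frac1k\sum_i \rho(h_i)$. Except with probability $p_0$, there is an orthogonal projection $P' \preceq P$ such that
\[
\size{P'} \le \delta'^{\,5/4} \qquad\text{and}\qquad \opnorm{B(P-P')}^2 \le 2\theta\,.
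\]
\end{lemma}

\begin{proof}
Let $\Omega$ consist of those $g$ for which the event in Lemma~\ref{lem:overlap} occurs for $g$ or for $g^{-1}$, and assume that at most $\gamma k^2$ pairs are bad. Put $Z_{ij} = P\rho(h_i^{-1}h_j)P$ and $R = k^{-2}\sum Z_{ij}$, summed over the pairs $i \neq j$ that are not bad. Then $R = PRP$ is Hermitian, and
\[
\opnorm{PB^*BP - R} \le 1/k + \gamma \le \theta\,.
\]
The map $Z \mapsto ZZ^*$ is operator convex, so $R^2 \preceq k^{-2}\sum Z_{ij}Z_{ij}^*$ and hence $\size{R^2} \le 2\delta'^{\,3/2}$. Let $P'$ be the spectral projection of $R$ for the eigenvalues above $\theta$. Then $P' \preceq P$ and $P' \preceq R^2/\theta^2$, so $\size{P'} \le 2\delta'^{\,3/2}/\theta^2 \le \delta'^{\,5/4}$. For $Q = P-P'$ we have $QRQ \preceq \theta Q$, and so $QB^*BQ \preceq 2\theta Q$.
\end{proof}

\begin{proof}[Proof of Propositions~\ref{prop:finish} and~\ref{prop:direct}]
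Fix $5\ell+1$ disjoint blocks of $k$ indices in $\{1,\ldots,t\}$, and let $B_0,\ldots,B_{5\ell}$ be the averages of $\rho(g_i)$ over these blocks. Write $A=A_\rho$, and let $A'$ be obtained from $A$ by deleting the terms in the blocks, so that $\opnorm{A-A'} \le \eta$.

We first define a projection $P_0$. For Proposition~\ref{prop:finish} it is the spectral projection of $A'^*A'$ above $(x+\eta)^2$. By Weyl's inequality $\size{P_0} = \tau(P_0) \le X_\rho(x)$, and we go on only if $\size{P_0} \le \delta$. For Proposition~\ref{prop:direct} it is the spectral projection of $B_0^*B_0$ above $\theta$. In this case Schur orthogonality gives $\Exp \norm{\cE\rho(g)}_2^2 = b/d^2$, so the symmetric set $\Omega = \{g : \opnorm{\cE\rho(g)} > \gamma\}$ has density at most $b^2/(\gamma d)^2 \le \beta$. By~\eqref{eq:pairs}, except with probability $p_0$ we have $\size{B_0^*B_0} \le 3\gamma$, and thus $\size{P_0} \le 3\gamma/\theta \le \theta^9$.

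Now apply Lemma~\ref{lem:block} to $B_1,\ldots,B_{5\ell}$ in turn; each block is independent of the projection constructed before it. The probability that some step fails, including the step that defines $P_0$, is at most $6\ell p_0$. If none does, we get $P_0 \succeq P_1 \succeq \cdots \succeq P_{5\ell}$ such that $Q_j = P_{j-1}-P_j$ satisfies $\opnorm{B_jQ_j}^2 \le 2\theta$. As $(5/4)^{5\ell} > e^\ell \ge \log d$, we have $\tau(P_{5\ell}) < 1/d$. Thus $P_{5\ell}=0$ and $P_0 = \sum_{j \ge 1} Q_j$. For Proposition~\ref{prop:direct} we also use $Q_0 = 1-P_0$, which satisfies $\opnorm{B_0Q_0}^2 \le \theta$.

Choose unit vectors $u,v$, depending only on $A$, with $Av = \lambda_\rho u$ and $A^*u = \lambda_\rho v$. Conditioned on the multiset $\{g_1,\ldots,g_t\}$, the vector $B_j^*u$ is the mean of $k$ samples drawn without replacement from $t$ unit vectors with mean $A^*u$. Hence $\Exp\|B_j^*u - A^*u\|^2 \le 1/k \le \theta$, and with conditional probability at least $1/2$,
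\begin{equation}
\label{eq:balanced}
\sum_j \norm{B_j^*u - A^*u} \le 12\ell\sqrt\theta\,.
\end{equation}
If this holds and the $Q_j$ have been constructed, then
\begin{equation}
\label{eq:contradiction}
\lambda_\rho \Bigl\| \sum_j Q_j v\Bigr\| \le \sum_j \norm{Q_jA^*u} \le \sum_j \Bigl( \opnorm{B_jQ_j} + \norm{B_j^*u - A^*u} \Bigr) \le 21\ell\sqrt\theta < \eta^2\,.
\end{equation}
This is incompatible with the event we wish to bound. For Proposition~\ref{prop:direct} that is clear, as $\sum_j Q_j = 1$. On the event in Proposition~\ref{prop:finish} we have
\[
x+2\eta < \norm{A'v} \le \norm{P_0v} + x + \eta\,,
\]
so both $\lambda_\rho$ and $\norm{P_0v}$ exceed $\eta$, contradicting~\eqref{eq:contradiction}.

In each case the event depends only on the multiset $\{g_1,\ldots,g_t\}$, and together with~\eqref{eq:balanced} it forces some step to fail. Its probability is therefore at most $12\ell p_0$. Since $\log(1/\beta) \ge \ell^{400}/20$ and $\gamma = \ell^{-308}$,
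\[
12\ell p_0 \le \beta^{\gamma k/4} \le \beta^{t/\ell^{317}}\,,
\]
which gives both propositions.
\end{proof}

\section{The characters of large representations}
\label{sec:characters}

Let $\Sigma \subseteq \wG$. We say that an irrep $\rho$ is \emph{$\Delta$-dominated by $\Sigma$} if it is contained in a representation $\rho'$ of dimension at most $\Delta^{\eta^2} d_\rho$ such that
\begin{equation}
\label{eq:dominated}
|\phi_{\rho'}(g)| \le \frac1\Delta + \sum_{1 \ne \pi \in \Sigma} a_\pi \phi_\pi(g) \quad\text{for all $g \in G$}\,, \qquad\text{where } a_\pi \ge 0 \text{ and } \sum_\pi a_\pi \le 2\,.
\end{equation}
It matters that the left side is not squared. The function $|\phi_\rho|^2$ is itself a normalized character, but comparing $\rho$ with it would turn a norm $x$ into $\sqrt x$ at each step of our induction. Call a group \emph{semisimple} if it is a direct product of nonabelian simple groups.

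\begin{proposition}
\label{prop:structure}
Let $\rho$ be an irrep of $G$ of dimension $d$, with $\log d \ge \ell^{500}$. Let $N$ be a normal subgroup of $G$ such that $\rho(N)$ is abelian or semisimple. Then for some $\Delta \ge d^{1/\ell^{43}}$ one of the following holds:
\begin{enumerate}
\item[(i)] $\rho$ is $\Delta$-dominated by the irreps that are trivial on $N$;
\item[(ii)] $\rho$ is $\Delta$-dominated by the irreps of $G/\ker\rho$ of dimension at most $\sqrt d$;
\item[(iii)] $\Delta \le d$ and $\dim\cS_\Delta \le \Delta^{1/20}$.
\end{enumerate}
\end{proposition}

The proof needs three lemmas about simple groups and linear groups.

\paragraph{Simple groups}
Let $T$ be a nonabelian finite simple group, and let $\dmin(T)$ be the least dimension of a nontrivial projective representation of $T$. For $x \in T$ put $\nu(x) = \log|x^T|/\log|T|$, where $x^T$ is the conjugacy class. If $T = A_n$, let $\supp(x)$ be the number of points moved by $x$. If $T$ is classical with natural module $\F_q^n$, let $\supp(x) = \min_{a \in \F_q}\rank(\hat x - a)$, where $\hat x$ is a matrix representing $x$. We use the classification and the following known facts.
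\begin{enumerate}
\item[(F1)] $T$ is generated by two elements~\cite{AG84}. Its order is divisible by $4$. The group $\Out(T)$ is solvable, of order at most $C\log|T|$, and of order at most $d_\pi^2$ for each nontrivial $\pi \in \widehat T$; see the tables in~\cite[Chapter~5]{KL90}.
\item[(F2)] $\dmin(T) \ge q^{cn}$ if $T$ is classical, and $\dmin(T) \ge |T|^c$ if $T$ is of exceptional Lie type~\cite{LaS74}.
\item[(F3)] If $x \ne 1$, each element of $T$ is a product of at most $C/\nu(x)$ conjugates of $x$~\cite{LS01}.
\item[(F4)] If $T$ is alternating or classical, $c \supp(x)/n \le \nu(x) \le C\supp(x)/n$. This is elementary for $A_n$; for classical groups see~\cite{LT24}.
\item[(F5)] $\zeta_T(2) \le C$~\cite{LS05}.
\item[(F6)] If $T$ is of Lie type and $\sigma$ is an irreducible projective representation of $T$, then $|\phi_\sigma(x)| \le d_\sigma^{-c\nu(x)}$~\cite{LT24}.
\item[(F7)] If $n \ge 5$ and $\pi$ is the irrep of $S_n$ whose Young diagram has first row $\mu_1$ and first column $\mu_1'$, then $|\phi_\pi(x)| \le \max\{\mu_1/n,\, \mu_1'/n,\, 1-c\}^{c\supp(x)}$~\cite{Roi96}.
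\end{enumerate}

\begin{lemma}
\label{lem:ratio}
Suppose $|T| \le |G|$, and let $\sigma$ be an irreducible projective representation of $T$ with $w := d_\sigma^2 \ge \exp(\ell^{10})$. Then $|\phi_\sigma(x)|^2 \le 4w^{-\nu(x)/\ell^2}$ for all $x \in T$.
\end{lemma}

\begin{proof}
As $|T| \ge w$, the group $T$ is not sporadic, so by (F6) we may take $T=A_n$. Here $\log n \le \ell$. An irrep $\pi$ of $S_n$ with $j = n - \max\{\mu_1,\mu_1'\}$ has $d_\pi \le n^j$, so (F7) and (F4) give $|\phi_\pi(x)| \le d_\pi^{-c\nu(x)/\ell}$.

Let $\Psi = \sum_\pi a_\pi\phi_\pi$ be the normalized character of $\Ind_{A_n}^{S_n}(\sigma\otimes\sigma^*)$. It is nonnegative, has mean at most $1/w$, and satisfies $|\phi_\sigma|^2 \le 2\Psi$ on $A_n$. In particular $a_\pi \le d_\pi^2/w$. By (F5), $S_n$ has at most $Cw^{1/4}$ irreps of dimension at most $w^{1/8}$, and so their coefficients sum to at most $Cw^{-1/2}$. Thus $\Psi(x) \le Cw^{-1/2} + w^{-c\nu(x)/8\ell} \le 2w^{-\nu(x)/\ell^2}$.
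\end{proof}

\begin{lemma}
\label{lem:simple}
Suppose $\exp(\ell^{10}) \le y \le |T| \le |G|$. Then either $\dmin(T) \ge y^{1/\ell^2}$, or there is a positive definite function $F$ on $T$, of degree at most $y$, such that
\[
F(1) = 1\,, \qquad \Exp F \le y^{-1/\ell^2}\,, \qquad F(x) \ge y^{-\nu(x)} \quad\text{for all $x \in T$}\,.
\]
\end{lemma}

\begin{proof}
By (F2) we may assume that $T$ is alternating or classical. Write $r = \supp(x)$. For $A_n$, put $z = e$ and $f(x) = 1 - r/2n$, the average of $1$ and the normalized permutation character. For a classical group, put $z=q^n$ and $f = q^{-n} + (1-q^{-n})f_0$, where $f_0(x)$ is the fraction of the lines of $\F_q^n$ fixed by $x$. Counting eigenvectors gives $q^{-2r} \le f(x) \le q^{2-r}$. In both cases $f$ is positive definite of degree at most $z^\ell$, and $f(x) \ge z^{-2r/n}$.

Let $j = \lfloor \log y/(\ell\log z)\rfloor$. If $j=0$, then $T$ is classical and $z > y^{1/\ell}$, so (F2) gives the first alternative. Otherwise $n \ge \ell$; for classical groups this follows from $y \le |T| \le z^n$. Take $F = f^j$. Its degree is at most $y$, and $F(x) \ge y^{-2r/\ell n} \ge y^{-\nu(x)}$ by (F4).

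The number of elements with $r \le n/20$ is at most $n^{n/20}$ in $A_n$. It is at most $q^{1+n^2/10}$ in a classical group, whose order is at least $q^{n^2/3}$. In both cases it is at most $|T|^{1/2}$. All other elements have $f(x) \le z^{-1/40}$. Therefore $\Exp F \le y^{-1/2} + y^{-1/80\ell} \le y^{-1/\ell^2}$.
\end{proof}

\paragraph{Primitive linear groups} The next lemma is a standard consequence of the structure of the generalized Fitting subgroup.

\begin{lemma}
\label{lem:primitive}
Let $L \le \GL(W)$ be irreducible and primitive, where $W = \F_p^n$. There are a subgroup $Z \le L$ and quasisimple subgroups $\tilde T_1,\ldots,\tilde T_m \le L$, with $m \le \log_2 n$ and with simple quotients $T_a$, such that
\[
|L| \le e^{C\log^2(2n)}\,|Z| \prod_{a=1}^m |T_a|^2\,.
\]
Moreover $L$ permutes the $\tilde T_a$ by conjugation. On the nonzero vectors of $W$, and of its dual, $Z$ acts freely and no $\tilde T_a$ has a fixed point.
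\end{lemma}

\begin{proof}
By primitivity, every normal subgroup of $L$ acts homogeneously on $W$. So a maximal abelian normal subgroup $Z$ spans a field $\F$, and hence is cyclic and acts freely. Its centralizer $L_0$ has index at most $|\Aut(\F)| \le n$, and every abelian subgroup of $L_0$ that is normal in $L$ lies in $Z$.

Let $Y$ be the Fitting subgroup of $L_0$. Its center is $Z$. Its class is at most $2$, since otherwise the second to last nontrivial term of its lower central series would be abelian and not central. Representatives of the cosets of $Z$ in $Y$ are eigenvectors for conjugation by $Y$, with distinct $\F$-valued characters. They are thus linearly independent, and $|Y:Z| \le n^2$.

Let $\tilde T_1,\ldots,\tilde T_m$ be the components of $L_0$ and $E$ their product. Since $E$ acts homogeneously and faithfully, no $\tilde T_a$ has a trivial constituent in $W$. An absolutely irreducible constituent for $E$ is then a tensor product of $m$ nontrivial factors, so $2^m \le n$.

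The centralizer of $YE$ in $L_0$ is the center of $Y$, so $L_0/Z$ acts faithfully on $YE$. At most $|\Aut(Y/Z)|\,|\Hom(Y/Z,Z)| \le e^{C\log^2(2n)}$ automorphisms of $Y$ fix $Z$ pointwise, and by (F1) the group $E$ has at most $m!\prod_a|T_a|^2$ automorphisms. This gives the bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
Passing to $G/\ker\rho$, we may assume that $\rho$ is faithful. Choose $H \ge N$ minimal such that $\rho = \Ind_H^G\sigma$ for an irrep $\sigma$ of $H$, and let $V$ be the space of $\sigma$. The function $|\phi_\rho|$ is at most the normalized permutation character of $G$ on $G/H$. That character has mean $1/|G:H|$, and its constituents are trivial on $N$. So (i) holds unless
\begin{equation}
\label{eq:index}
|G:H| < d^{1/\ell^{42}}\,,
\end{equation}
which we now assume.

To establish (ii), it is enough to find $\Delta \ge d^{1/\ell^{43}}$, a subgroup $H_* \le H$ and a positive definite function $F$ on $H_*$, of degree at most $d^{1/4}/|H:H_*|$, such that
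\begin{equation}
\label{eq:suffices}
|\phi_\sigma| \le F \text{ on } H_*\,, \qquad F(1) \le 2\,, \qquad \Exp_{H_*} F \le 1/\Delta\,, \qquad |H:H_*| \le \Delta^{\eta^2}\,.
\end{equation}
Indeed, $\rho' = \Ind_{H_*}^G \Res_{H_*}\sigma$ contains $\rho$ and has dimension $|H:H_*|\,d$. We obtain $\phi_{\rho'}$ from $\phi_\sigma|_{H_*}$ by extending by zero and averaging over conjugation in $G$. Doing the same to $F$ gives~\eqref{eq:dominated}, and by~\eqref{eq:index} the irreps that occur have dimension at most $\sqrt d$.

\medskip\noindent\emph{Step 1: a tensor decomposition.}
Take a chief series $1 = M_0 < M_1 < \cdots$ of $H$ passing through $N$. Each $\Res_{M_j}\sigma$ is homogeneous. For $M_j \ge N$ this follows from Clifford's theorem and the minimality of $H$. For $M_j \le N$ it follows from the case of $N$, because $N$ is abelian or has $M_j$ as a direct factor. So the spans of the $\sigma(M_j)$ form a chain of full matrix algebras, and we can write
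\[
V = V_1 \otimes V_2 \otimes \cdots\,, \qquad \operatorname{span}\sigma(M_j) = \End(V_1\otimes\cdots\otimes V_j)\,.
\]
Each $\End(V_j)$ is $H$-invariant, so $\sigma = \bigotimes_j\sigma_j$ for projective representations $\sigma_j$. The group $M_{j-1}$ acts trivially on $\End(V_j)$, and $M_j$ fixes only its scalars. Thus $\sigma_j$ is a projective representation of $H/M_{j-1}$ that is irreducible on the chief factor $W = M_j/M_{j-1}$. We discard the $j$ with $\dim V_j = 1$, and split each remaining $W$ into pieces $W_i$, permuted transitively by $H$, which we call \emph{atoms}.

If $W$ is nonabelian, its atoms are its simple factors. If $W$ is abelian, it is an irreducible $\F_pH$-module, and we write $W = \bigoplus_i W_i$ so that the stabilizer of each $W_i$ acts on it irreducibly and primitively. In either case let $H_i$ be the stabilizer of $W_i$, let $\cA_i$ be the span of $\sigma_j(W_i)$, and let $w_i = \dim\cA_i \ge 2$. Let $\psi_i$ be the normalized character of the conjugation action of $H_i$ on $\cA_i$, extended by zero to $H$. Note that $|H:H_i| \le \log_2|G| \le e^{2\ell}$.

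In the nonabelian case the $\cA_i$ are full matrix algebras with tensor product $\End(V_j)$. In the abelian case no $u \ne 1$ in $W$ acts as a scalar, since $W$ is a chief factor. The $\sigma_j(u)$ are then eigenvectors for conjugation by $W$ with distinct characters, so they form a basis of $\End(V_j)$, and $w_i = |W_i|$. An element $g \in H$ permutes this basis up to scalars, and on its fixed subgroup $C_W(g)$ these scalars form a linear character. So $|\phi_{\sigma_j}(g)|^2$ equals $|C_W(g)|/|W|$ if that character is trivial, and $0$ otherwise. The same formula with $W_i$ in place of $W$ gives $\psi_i(g)$ for $g \in H_i$.

In both cases $0 \le \psi_i \le 1$, and a cycle of $g$ on $r \ge 2$ atoms contributes a factor at most $w_i^{1-r} \le w_i^{-r/2}$ to $|\phi_{\sigma_j}(g)|^2$. With $i$ now ranging over the atoms of all chief factors, we get
\begin{equation}
\label{eq:product}
|\phi_\sigma(g)|^2 \le \prod_{i:\, g \in H_i}\psi_i(g) \prod_{i:\, g \notin H_i} w_i^{-1/2}\,.
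\end{equation}
For a set $J$ of atoms, $\prod_{i \in J}\psi_i$ is supported on $H_J = \bigcap_{i\in J}H_i$, where it is the normalized character of $\bigotimes_{i \in J}\cA_i$. Multiplication in a fixed order embeds this representation in $\End(V)$. The $H_J$-invariants of $\End(V)$ have dimension $\langle\chi_\sigma,\chi_\sigma\rangle_{H_J} \le |H:H_J|$, where $\chi_\sigma = \tr\sigma$. Hence
\begin{equation}
\label{eq:mean}
\Exp_H \prod_{i\in J}\psi_i \le \prod_{i \in J} w_i^{-1}\,.
\end{equation}
Define the \emph{weight} of an atom to be $\log w_i/\log d$. Weights are at most $2$, and atoms of the same chief factor have the same weight.

\medskip\noindent\emph{Step 2: light atoms.}
Suppose that there are disjoint sets of atoms $J_1,J_2$, each of total weight between $\ell^{-42}$ and $\ell^{-2}$. For $a=1,2$ put
\[
F_a = \prod_{i \in J_a}\Bigl( w_i^{-1/2} + (1-w_i^{-1/2})\,\psi_i \Bigr)\,.
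\]
By~\eqref{eq:product}, $|\phi_\sigma| \le \sqrt{F_1F_2} \le (F_1+F_2)/2$. Each $\psi_i$ is positive definite of degree at most $|H:H_i|\,w_i \le w_i^{4\ell}$, so $F_a$ has degree at most $d^{4/\ell}$. Expanding the product and using~\eqref{eq:mean},
\[
\Exp_H F_a \le \prod_{i \in J_a}\Bigl( w_i^{-1/2} + (1-w_i^{-1/2})\,w_i^{-1}\Bigr) \le \prod_{i \in J_a} \frac54\, w_i^{-1/2} \le \prod_{i\in J_a} w_i^{-1/10} \le d^{-1/\ell^{43}}\,.
\]
So~\eqref{eq:suffices} holds with $H_* = H$, and we have (ii).

We may therefore assume that there are no such sets. Then at most one atom has weight in $[\ell^{-42},\ell^{-2}]$, and the atoms of weight below $\ell^{-42}$ have total weight below $4\ell^{-42}$. Put $\kappa = \ell^{-22}$ if some atom has weight in $[\ell^{-22},\ell^{-2}]$, and $\kappa = \ell^{-2}$ otherwise. Call an atom, and its chief factor, \emph{heavy} if its weight is at least $\kappa$ and \emph{light} otherwise. With either value of $\kappa$,
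\begin{equation}
\label{eq:light}
\text{the light atoms have total weight at most } 5\kappa/\ell^{20}\,.
\end{equation}

\medskip\noindent\emph{Step 3: heavy atoms.}
Let $W_i$ be a heavy atom of $W = M_j/M_{j-1}$, and put $w = w_i$ and $y = w^{1/\ell^{15}}$. Note that $\log y \ge \ell^{400}$. We claim that either (ii) holds, or
\begin{equation}
\label{eq:quasi}
\text{every irrep of $H/M_{j-1}$ that is nontrivial on $W$ has dimension at least } y^{1/\ell^2}\,.
\end{equation}

Suppose first that $W_i = T$ is nonabelian, so that $y \le w \le |T|$. The first alternative of Lemma~\ref{lem:simple} gives~\eqref{eq:quasi}. Otherwise let $F$ be the function in that lemma. Let $H_*$ consist of the elements of $H_i$ that induce inner automorphisms of $T$, and let $x: H_* \to T$ be the resulting surjection. By (F1), $|H:H_*| \le e^{4\ell}$. Since $T$ has no nontrivial linear character, $g \in H_*$ acts on $\cA_i$ exactly as $x(g)$ does. So~\eqref{eq:product} and Lemma~\ref{lem:ratio} give
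\begin{equation}
\label{eq:via-T}
|\phi_\sigma(g)| \le 2y^{-\nu(x(g))} \le 2F(x(g)) \qquad (g \in H_*)\,.
\end{equation}
The function $2F\circ x$ has degree at most $y$ and satisfies~\eqref{eq:suffices} with $\Delta = y^{1/\ell^3} \ge d^{1/\ell^{40}}$. Thus (ii) holds.

Now suppose that $W_i$ is abelian, and let $L$ be the image of $H_i$ in $\GL(W_i)$. If $|L| \le w^{1/\ell^{13}}$, let $H_*$ be the kernel of $H_i \to L$, so that $|H:H_*| \le e^{2\ell}w^{1/\ell^{13}}$. On $H_*$ the function $\psi_i$ is an average of linear characters, and takes only the values $0$ and $1$. So $|\phi_\sigma| \le \psi_i$ there, by~\eqref{eq:product}. By~\eqref{eq:mean} its mean on $H_*$ is at most $|H:H_*|/w$. Thus~\eqref{eq:suffices} holds with $\Delta = \sqrt w$.

If instead $|L| > w^{1/\ell^{13}} = y^{\ell^2}$, apply Lemma~\ref{lem:primitive}, in which $\log_2 n \le 2\ell$. It shows that $|Z| \ge y$, or that $|T| \ge y$ for one of the quasisimple subgroups $\tilde T$ with simple quotient $T$. An irrep as in~\eqref{eq:quasi} contains a whole $L$-orbit of nontrivial characters of $W_i$. Such an orbit has size at least $|Z|$, and at least $\dmin(T)$ because $\tilde T$ acts on it nontrivially. So~\eqref{eq:quasi} holds unless $|T| \ge y$ and Lemma~\ref{lem:simple} supplies a function $F$ on $T$.

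In that case let $H_* \le H_i$ be the preimage of $\tilde T\,C_L(\tilde T)$, and let $x: H_* \to T$ be the natural surjection. Again $|H:H_*| \le e^{4\ell}$. Take $g \in H_*$ with $x(g) \ne 1$, and write its image in $L$ as $\hat x z$, where $\hat x \in \tilde T$ and $z$ centralizes $\tilde T$. By (F1) and (F3), $\tilde T$ is generated by at most $C/\nu(x(g))$ conjugates $\hat x_a$ of $\hat x$ in $\tilde T$. The elements $\hat x_a z$ are conjugates of $\hat x z$, and the commutator subgroup of the group they generate is $\tilde T$. They therefore fix no common nonzero vector of $W_i$. This forces $|W_i : C_{W_i}(g)| \ge w^{\nu(x(g))/C}$, and hence $\psi_i(g) \le w^{-\nu(x(g))/C}$. So~\eqref{eq:via-T} holds here too, and (ii) follows as before. This proves the claim.

\medskip\noindent\emph{Step 4: the remaining case.}
We may now assume that~\eqref{eq:quasi} holds for every heavy chief factor, and we deduce (iii). Put $D_0 = d^{\kappa/\ell^{17}}$, $a = d^{6\kappa/\ell^{20}}$ and $\Delta = a^{40}$. Then $d^{1/\ell^{43}} \le \Delta \le d$ and $\Delta^2a < D_0/a$.

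Let $\cB_H$ be the tensor product of the light $\End(V_j)$. By~\eqref{eq:index} and~\eqref{eq:light}, $|G:H|\dim\cB_H \le a$. The orthogonal complement of $\cB_H$ in $\End(V)$ is $\cB_H \otimes \mathcal{Y}$, where
\[
\mathcal{Y} = \bigoplus_{j \text{ heavy}} \Bigl( \End_0(V_j) \otimes \bigotimes_{j'>j,\; j' \text{ heavy}} \End(V_{j'}) \Bigr)
\]
and $\End_0$ denotes the traceless matrices. On the $j$th summand $M_{j-1}$ acts trivially and $M_j$ fixes no nonzero vector. So by~\eqref{eq:quasi} all irreducible constituents of $\mathcal Y$ have dimension at least $D_0$. If an irrep $\pi$ occurs in $\cB_H\otimes\mathcal Y$, then $\cB_H^*\otimes\pi$ shares a constituent with $\mathcal Y$, and so $d_\pi \ge D_0/a$. Compression from $V_\rho$ to its subspace $V$ commutes with $H$, and therefore maps $\cS_{\Delta^2a}$ into $\cB_H$.

The $G$-conjugates of $\cB_H$ span a block diagonal algebra in $\End(V_\rho)$. It is invariant and has dimension at most $a$, so it lies in $\cS_a$. Write the identity as a sum of at most $a$ minimal projections $\Pi_r$ of this algebra. By the last paragraph and conjugation, $\Pi_r\,\cS_{\Delta^2a}\,\Pi_r = \C\,\Pi_r$ for each $r$. If $Y,Y' \in \Pi_r\cS_\Delta\Pi_{r'}$ and $Y \ne 0$, it follows that $Y'Y^*$ is a multiple of $\Pi_r$ and that $Y^*Y$ is a nonzero multiple of $\Pi_{r'}$. Evaluating $Y'Y^*Y$ in two ways shows that $Y'$ is a multiple of $Y$. So each $\Pi_r\cS_\Delta\Pi_{r'}$ has dimension at most $1$, and $\dim\cS_\Delta \le a^2 = \Delta^{1/20}$.
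\end{proof}

\section{Normal series and the main theorem}
\label{sec:main}

We are now in a position to treat all the irreps of $G$ at once.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $G$ be a finite group of order at least $16$, let $s \ge 0$ and $0 < \eps \le 1/2$, and let
\[
t \ge \frac{C}{\eps^2}\log\zeta_G(s) + (s+1)\left(\frac{\log\log|G|}{\eps}\right)^{C}.
\]
If $g_1,\ldots,g_t$ are independent and uniform in $G$, then
\[
\Pr\left[ \max_{1 \ne \rho \in \wG} \opnorm{\frac1t\sum_{i=1}^t\rho(g_i)} > \eps \right] \le e^{-\eps^2t/64}\,.
\]
\end{theorem}

\begin{corollary}
\label{cor:families}
Fix $0<\eps\le 1/2$. In each of the following families, $(\log\log|G|)^{O(1)}$ random elements satisfy~\eqref{eq:goal} with probability tending to $1$ as $|G| \to \infty$:
\begin{enumerate}
\item[(a)] the finite groups with no abelian composition factor;
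\item[(b)] the powers $K^n$ of a fixed finite perfect group $K$;
\item[(c)] the Sylow $2$-subgroups of the symmetric groups $S_{2^h}$;
\item[(d)] the finite quotients of a fixed group of polynomial representation growth, for example $\SL_m(\Z/q\Z)$ with $m \ge 3$ fixed and $q$ arbitrary.
\end{enumerate}
\end{corollary}

The groups in (b) and (c) need $\Omega(\log\log|G|)$ elements merely to be generated, and (a) includes the groups $A_5^n$. So in these three families only the exponent can be improved. In (b) and (c) we also have $\log|\wG| = \Theta(\log|G|)$, so the whole gain comes from taking $s>0$. If $K$ is not perfect, $K^n$ needs at least $n$ generators.

The exponent $C$ produced by our proof is in the hundreds, and is surely far from the truth. Nor do we claim that Theorem~\ref{thm:main} is sharp for every group. There are bounded-degree expanding groups with exponentially many irreps of dimension at most $n$ (see~\cite{Jez26}), and for them it says little.

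Two lemmas on the normal structure of $G$ come first. The second is needed only for part~(a) of the corollary.

\begin{lemma}
\label{lem:series}
There are normal subgroups $G = N_0 \ge N_1 \ge \cdots \ge N_h = 1$ of $G$, with $h \le C\ell^2$, such that each $N_{j-1}/N_j$ is abelian or semisimple.
\end{lemma}

\begin{proof}
Let $n(G) \le \log|G|$ be the number of nonabelian composition factors of $G$. Let $R$ be the solvable radical of $G$, let $S/R$ be the socle of $G/R$, a product of $k$ nonabelian simple groups, and let $S_1$ be the kernel of the action of $G$ on these $k$ factors. By (F1), $S_1/S$ is solvable. The order of $G/S_1$ divides $k!$, and by (F1) it is divisible by $4^{n(G/S_1)}$. So $n(G/S_1) \le k/2 \le n(G)/2$. Repeating this in $G/S_1$, we get a normal series with $O(\ell)$ factors, each solvable or semisimple. Each solvable factor has derived length $O(\ell)$~\cite{Gla89}, and we refine it by its derived series.
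\end{proof}

Write $R_n(G)$ for the number of irreps of $G$ of dimension at most $n$.

\begin{lemma}
\label{lem:count}
If $N$ is a semisimple normal subgroup of $G$, then $R_n(G) \le n^{C\ell}R_n(G/N)$ for all $n \ge 1$.
\end{lemma}

\begin{proof}
This is clear for $n=1$. Since $N$ has at most $e^\ell$ simple factors, (F5) gives $\zeta_N(C\ell) \le 2$. So $R_n(N) \le n^{C\ell}$, after enlarging $C$.

Let $\sigma = \bigotimes_i \sigma_i$ be an irrep of $N = \prod_i T_i$, and let $H$ be its stabilizer in $G$, of index $m$. From each $H$-orbit of factors with $\sigma_i \ne 1$ choose one $T_i$. The image of its normalizer $N_H(T_i)$ in $\Aut(T_i)$ has an irrep whose restriction to $T_i$ is a multiple of $\sigma_i$, with multiplicity at most $|\Out(T_i)|^{1/2} \le d_{\sigma_i}$. Tensor-induce these irreps to $H$ and take their tensor product. The result restricts on $N$ to $\mu_0 \le d_\sigma$ copies of $\sigma$. Let $\Theta_\sigma$ be its induction to $G$.

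Suppose $\rho \in \wG$ contains $\sigma$ with multiplicity $\mu \ge 1$, and that $d_\rho = m\mu d_\sigma \le n$. Then $\dim\Theta_\sigma \le n^2$, and $\Hom_N(\Theta_\sigma,\rho)$ is a representation of $G/N$ of dimension $m\mu\mu_0 \le n$. If $\xi$ is an irreducible constituent of it, then $\rho$ occurs in $\Theta_\sigma\otimes\xi$, which has dimension at most $n^3$. Hence $R_n(G) \le n^3R_n(N)R_n(G/N)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:families}]
By Theorem~\ref{thm:main}, it is enough to find $s$ with $s+\log\zeta_G(s) \le (\log\log|G|)^{O(1)}$.

(a) Lemmas~\ref{lem:series} and~\ref{lem:count} give $R_n(G) \le n^{C\ell^3}$, so $\zeta_G(C\ell^3+2) \le 2$.

(b) As $K$ is perfect, $\zeta_G(s) = \zeta_K(s)^n \le (1+2^{-s}|K|)^n$. This is at most $e$ for $s = \log_2(n|K|)$.

(c) The group is $G_h$, of order $2^{2^h-1}$, where $G_0 = 1$ and $G_{i+1} = G_i \wr \Z_2$. Each irrep $\pi$ of $G_i$ gives two irreps of $G_{i+1}$ of dimension $d_\pi^2$, each unordered pair $\pi \ne \pi'$ gives one of dimension $2d_\pi d_{\pi'}$, and there are no others. So $z_i = \zeta_{G_i}(4h)$ satisfies $z_{i+1} \le 2z_i + 2^{-4h}z_i^2$. By induction $z_i \le 4^i$ for $i \le h$.

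(d) If $R_n(G) = O(n^\alpha)$ uniformly over the family, then $\zeta_G(\alpha+2)$ is bounded. For $m \ge 3$ the group $\SL_m(\Z)$ has polynomial representation growth~\cite{LM04}.
\end{proof}

The last lemma converts domination into a bound on the variable $X_\rho$ of~\eqref{eq:X}.

\begin{lemma}
\label{lem:headstart}
Suppose that $\rho$ is $\Delta$-dominated by $\Sigma$, where $\log\Delta \ge \ell^{400}$, and let $\eta \le x \le 1/2$. For any $g_1,\ldots,g_t$ such that $\lambda_\pi \le x$ for all nontrivial $\pi\in\Sigma$, we have $X_\rho(x+\eta) \le \Delta^{-\eta/2}$.
\end{lemma}

\begin{proof}
Let $p$ be the least integer with $x^{2p} \le 1/\Delta$. For any representation $\pi$, the average of $\phi_\pi$ over the words $g_{i_1}^{-1}g_{j_1}\cdots g_{i_p}^{-1}g_{j_p}$ is $\tau((A_\pi^*A_\pi)^p)$. Averaging~\eqref{eq:dominated} over these words gives
\[
\tau\bigl((A_{\rho'}^*A_{\rho'})^p\bigr) \le 1/\Delta + 2x^{2p} \le 3x^{2p-2}\,.
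\]
Now $\rho$ accounts for a fraction at least $\Delta^{-\eta^2}$ of the dimension of $\rho'$. Also $\log(1+\eta/x) \ge \eta/2x$, and $p \ge x\log\Delta$ because $\log(1/x) \le 1/2x$. Markov's inequality therefore gives
\[
X_\rho(x+\eta) \le 3x^{-2}\Delta^{\eta^2}(1+\eta/x)^{-2p} \le 3\eta^{-2}\Delta^{\eta^2-\eta} \le \Delta^{-\eta/2}\,. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\eps^{-1}\log\log|G| \ge 2$, for $C$ large enough the hypothesis implies
\begin{equation}
\label{eq:t}
t \ge 200\,\eps^{-2}\bigl(\log\zeta_G(s) + (s+1)\ell^{500}\bigr)\,.
\end{equation}
Fix a series as in Lemma~\ref{lem:series}. For a nontrivial irrep $\rho$, let $\depth(\rho)$ be the least $j$ with $N_j \le \ker\rho$. Define its height and its threshold by
\[
h(\rho) = 3\ell\depth(\rho) + \log_2\max\{1,\log d_\rho\}\,, \qquad x_\rho = \eps/2 + 4\eta\, h(\rho)\,.
\]
The second term of $h(\rho)$ lies in $[0,2\ell]$. Thus $1 \le h(\rho) \le \ell^4$, and $x_\rho \le \eps$. Say that $\rho$ \emph{fails first} if $\lambda_\rho > x_\rho$, while $\lambda_\pi \le x_\pi$ for all nontrivial $\pi$ of smaller height. If~\eqref{eq:goal} is violated, then some $\rho$ fails first.

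Suppose that $\log d_\rho < \ell^{500}$. Since $\Exp_g\rho(g)=0$, the matrix Hoeffding inequality~\cite[Theorem~1.3]{Tro12}, applied to the Hermitian dilations of the $\rho(g_i)$, gives $\Pr[\lambda_\rho > \eps/2] \le 2d_\rho e^{-\eps^2t/32}$. Summed over all such $\rho$, this is at most
\[
2\,\zeta_G(s)\,e^{(s+1)\ell^{500}}e^{-\eps^2t/32}\,.
\]

Now suppose that $\log d_\rho \ge \ell^{500}$. We claim that
\begin{equation}
\label{eq:first}
\Pr[\rho \text{ fails first}] \le d_\rho^{-t/\ell^{450}}\,.
\end{equation}
Apply Proposition~\ref{prop:structure} with $N = N_{\depth(\rho)-1}$. In case (iii), Proposition~\ref{prop:direct} with $D = \Delta$ gives~\eqref{eq:first}. In cases (i) and (ii), each nontrivial dominating irrep $\pi$ has smaller depth than $\rho$, or has no greater depth and dimension at most $\sqrt{d_\rho}$. Either way $h(\pi) \le h(\rho)-1$. So if $\rho$ fails first, all these $\pi$ have $\lambda_\pi \le x_\rho - 4\eta$, and Lemma~\ref{lem:headstart} gives
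\[
X_\rho(x_\rho-3\eta) \le \Delta^{-\eta/2} \le d_\rho^{-1/\ell^{50}}\,.
\]
As $\lambda_\rho > x_\rho$, we are then in the event of Proposition~\ref{prop:finish} with $x = x_\rho-3\eta$ and $\delta = d_\rho^{-1/\ell^{50}}$. This proves~\eqref{eq:first}.

By~\eqref{eq:t} we have $t/\ell^{450} \ge 2s$, so the right side of~\eqref{eq:first} is at most $d_\rho^{-s}e^{-t}$. Adding up the two kinds of irreps and using~\eqref{eq:t} once more, the probability that some $\rho$ fails first is at most
\[
2\,\zeta_G(s)\,e^{(s+1)\ell^{500}}e^{-\eps^2t/32} + \zeta_G(s)\,e^{-t} \le e^{-\eps^2t/64}\,. \qedhere
\]
\end{proof}

\end{document}
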